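# How Common Is Rational Inattention?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the information-acquisition game of Soloviev and Halpern, an agent performs a bounded number of noisy tests of the variables of a Boolean formula and may then guess its truth value. The formula exhibits *rational inattention* (RI) if, for suitable payoffs, every optimal strategy guesses only after all but ignoring a variable at least as relevant as one that it tests heavily. We give a necessary condition for RI and use it to determine how common RI is. The fraction of $n$-variable formulae that exhibit RI is $\Theta(n^2 2^{-n})$. If each assignment satisfies the formula independently with a fixed probability $p\ge 1/2$, the probability of RI tends to $0$, except at the two values $p=2^{-1/2}$ and $p=2^{-1/4}$, where it tends to $e^{-1/2}$. A weaker form of RI, conjectured to fail only for XORs, holds for almost all formulae. If it is required to occur with non-vanishing probability, however, it fails for a six-variable formula that is not an XOR.

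## 1 Introduction

An agent with limited resources may do best by disregarding something that matters. Economists call this rational inattention [9]. Soloviev and Halpern [10] showed that it arises when an agent with a fixed budget of noisy tests must be very sure of the truth value of a formula before acting. Whether it arises depends on the formula, as two examples illustrate.

- A building is unsafe if any of three defects is present. An inspector who needs overwhelming evidence to condemn it should choose one defect and test for it repeatedly.
- A building is unsafe if at least two of three defects are present. Without noise, confirming two defects would suffice. With noise, an inspector who needs overwhelming evidence should test for all three equally often.

We ask which behaviour is typical. Soloviev and Halpern give a sufficient condition for RI in terms of a linear program. It holds for about 15% of the formulae in four variables, and for about 5% of a sample of formulae in nine. They conclude that RI is widespread among small formulae, and list the status of the remaining ones as unknown. Ruling out RI is harder than establishing it, because one must control exactly optimal strategies for every choice of payoffs.

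We prove a necessary condition that does this. It differs from the sufficient condition only when the linear program has several optimal solutions. We then solve the linear program for random formulae.

For uniformly random formulae, RI turns out to be exponentially rare. Biasing the formula towards being true makes shortcuts more plentiful, so one might expect RI to become steadily more common. Instead, it has positive limiting probability at just two biases $p\ge1/2$, namely $2^{-1/2}$ and $2^{-1/4}$. If relevance is compared only approximately, these points widen into intervals. Even then, RI disappears again once the bias reaches $2^{-1/5}$.

**Organisation.** Section 2 recalls the game and restates its linear program. Section 3 proves the necessary condition. Section 4 presents the results on random formulae, whose proofs are in Appendices A–C. Section 5 treats the weaker form of RI.

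## 2 Information-acquisition games and covers

Let $\varphi$ be a nonconstant formula over $v_1,\dots,v_n$. We identify equivalent formulae. Nature draws an assignment from a product distribution $D$ that gives every assignment positive probability. The agent then performs $k$ adaptively chosen tests of variables. Each test independently returns the correct value with probability $1/2+\alpha$. We take $0<\alpha<1/2$, excluding useless and noiseless tests.

Finally, the agent either abstains, for a payoff of $0$, or guesses the truth value of $\varphi$. A correct guess earns $g>0$ and a wrong one earns $b<0$. We rescale the payoffs so that
$$g=1,\qquad b=-\theta^R,\qquad\text{where }\theta=\frac{1+2\alpha}{1-2\alpha}\text{ and }R\in\mathbb R.$$
The *value* $V$ is the optimal expected payoff. Every optimal strategy is a mixture of deterministic optimal strategies, so we consider only deterministic ones.

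The *relevance* of $v_i$ is the number of assignments at which flipping $v_i$ changes $\varphi$. We write $v_i\le_\varphi v_j$ if $v_j$ is at least as relevant as $v_i$.

**Definition 2.1** ([10, Definition 4.4]). The formula $\varphi$ *exhibits RI* if, for all $D$ and $\alpha$, there are $c>0$ and $f(k)=o(k)$ with the following property. For every large $k$, there are payoffs such that $V>0$ and, whenever an optimal strategy makes a guess, it has tested some $v_i$ at least $ck$ times and some $v_j\ge_\varphi v_i$ at most $f(k)$ times. □

The original definition says "every $k$". This is equivalent, since it allows $i=j$ and $f$ can be changed at finitely many points.

For $B\subseteq[n]$, let $A\oplus B$ be the assignment $A$ with the variables indexed by $B$ flipped. The set $B$ is *sensitive at $A$* if $\varphi(A\oplus B)\ne\varphi(A)$. For a vector $w$, write $w(B)=\sum_{i\in B}w_i$ and $|w|=w([n])$.

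**Definition 2.2.** A *cover* at $A$ is a vector $w\ge0$ with $w(B)\ge1$ for every $B$ sensitive at $A$. Let $F(A)$ be the least value of $|w|$; covers attaining it are *optimal*. Let $F^*=\min_A F(A)$, and call $A$ *easiest* if $F(A)=F^*$. A vector $w\ge 0$ is *inattentive* if $w_i>0=w_j$ for some $i,j$ with $v_i\le_\varphi v_j$. □

The *conflict LP* of [10] is this program rescaled: its minimum is $1-1/F(A)$, attained at the test frequencies $w/F(A)$. In query complexity, $F(A)$ is known as the fractional certificate complexity at $A$ [1, 5, 11], and its minimum over assignments is used in [7].

## 3 Ruling out rational inattention

Soloviev and Halpern prove that $\varphi$ exhibits RI if all optimal covers at all easiest assignments are inattentive, with the entry $w_i$ uniformly bounded below [10, Appendix B]. We need only the following case, whose short proof we include.

**Proposition 3.1.** *If every easiest assignment has a unique optimal cover, and that cover is inattentive, then $\varphi$ exhibits RI.*

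Our main tool is a converse.

**Theorem 3.2.** *Let $w$ be an optimal cover at an easiest assignment $A$. If $\varphi$ exhibits RI, then some assignment that agrees with $A$ on the support of $w$ has an inattentive optimal cover.*

**Example 3.3.** Let $\varphi$ be the majority of $n\ge3$ variables, with $n$ odd. If $t$ variables take the majority value at $A$, then $F(A)=t/(t-(n-1)/2)$. So the easiest assignments are the two unanimous ones, where the only optimal cover has all entries equal. By Theorem 3.2, majority does not exhibit RI. □

To prove these results, we need some notation and three lemmas. For a sequence $S$ of test outcomes and an assignment $Y$:

- $x_i$ is the number of tests of $v_i$ in $S$;
- $y^Y_i$ is the number of those tests that agree with $Y$, minus the number that disagree;
- $\theta^{a^Y_i}$ is the prior odds that $v_i$ agrees with $Y$, and $z^Y=y^Y+a^Y$.

Write $P_Y$ for probability conditional on nature choosing $Y$. Then
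$$P_{Y\oplus B}(S)=\theta^{-y^Y(B)}P_Y(S),\qquad \Pr(S,Y\oplus B)=\theta^{-z^Y(B)}\Pr(S,Y).\tag{1}$$
Let $Y(S)$ be a most probable assignment given $S$, so that $\Pr(S)\le2^n\Pr(S,Y(S))$.

Let $Z_k$ be a sum of $k$ independent $\pm1$ variables of mean $2\alpha$. Under $P_Y$, the total $y^Y([n])$ is distributed as $Z_k$, whatever the strategy. In this section $\varphi$ and $\alpha$ are fixed, $k\to\infty$, and $c_0=(n+1)\log_\theta2$.

**Lemma 3.4.** *Suppose that $R>c_0$.*

*(a) If an optimal strategy guesses after $S$, and $Y=Y(S)$, then $z^Y/(R-c_0)$ is a cover at $Y$.*

*(b) Let $w$ be a cover at $A$, and put $L_i=\max\{0,\lceil(R+c_0)w_i-a_i^A\rceil\}$. Then $V\ge\frac12D(A)\Pr(Z_k\ge\sum_iL_i)$.*

*Proof.* (a) The guess has nonnegative expected payoff. So every assignment $X$ on which it is wrong satisfies
$$\Pr(S,X)\le\theta^{-R}\Pr(S)\le2^n\theta^{-R}\Pr(S,Y).$$
Since $2^n\theta^{-R}<1$, the guess is $\varphi(Y)$. By (1), $z^Y(B)\ge R-c_0$ for every sensitive $B$. Also $z^Y\ge0$, because $Y$ is most probable.

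(b) Test $v_1$ until $y_1^A=L_1$, then $v_2$ until $y_2^A=L_2$, and so on. If this finishes within the budget, guess $\varphi(A)$, disregarding any remaining tests. Otherwise abstain. Under $P_A$, the procedure finishes if $y^A([n])$ ever reaches $\sum_iL_i$.

If it finishes with the sequence $S$, then $z^A\ge(R+c_0)w$. By (1), the probability of $S$ together with a wrong guess is at most $\frac12\theta^{-R}\Pr(S,A)$. Thus $S$ contributes at least $\frac12\Pr(S,A)$ to the payoff. ∎

When the penalty is high, the agent has no tests to spare. Call $S$ *$\epsilon$-efficient* if $Y(S)$ is easiest and $F^*x/k$ is within $\epsilon$, in every coordinate, of an optimal cover at $Y(S)$.

**Lemma 3.5.** *Fix $D$ and $\epsilon>0$. Suppose that $V>0$ and $F^*R/k\to\nu\ge2\alpha$ along a sequence of budgets. The probability that an optimal strategy guesses after a sequence that is not $\epsilon$-efficient is at most $e^{-\Omega(k)}V$. If $\nu=1$, it is $0$ for large $k$.*

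*Proof.* Suppose that a guess is made after $S$, and let $Y=Y(S)$. By Lemma 3.4(a),
$$y^Y([n])\ge F^*(R-c_0)-O(1).\tag{2}$$
In particular $\nu\le1$, and the right-hand side is $\nu k-o(k)$.

Call $S$ *regular* if $|y_i^Y-\nu x_i|\le\delta k$ for all $i$. In that case the vector $F^*x/k$, whose entries sum to $F^*$, is within $O(\delta)+o(1)$ of the cover $z^Y/(R-c_0)$. By compactness, we can fix $\delta>0$ so that, for large $k$, every regular sequence followed by a guess is $\epsilon$-efficient.

If $\nu=1$, then (2) gives $\sum_i(x_i-y_i^Y)=o(k)$. All the terms are nonnegative, so $S$ is regular.

If $\nu<1$, let $Q_Y$ be the law under which each test agrees with $Y$ with probability $(1+\nu)/2$. Let $I$ be the Kullback–Leibler divergence of Bernoulli$((1+\nu)/2)$ from Bernoulli$(1/2+\alpha)$. The ratio $P_Y(S)/Q_Y(S)$ depends only on $y^Y([n])$. It is nonincreasing in this total, since $\nu\ge2\alpha$, and equals $e^{-Ik}$ when the total is $\nu k$. So (2) gives
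$$P_Y(S)\le e^{-Ik+o(k)}Q_Y(S).$$
Under $Q_Y$, each $y_i^Y-\nu x_i$ is a martingale with bounded increments. By Azuma's inequality, the irregular sequences with $Y(S)=Y$ have $Q_Y$-probability $e^{-\Omega(k)}$. Summing over $Y$, the probability of guessing after an irregular sequence is at most $e^{-Ik-\Omega(k)}$.

On the other hand, apply Lemma 3.4(b) to an optimal cover at an easiest assignment. By Stirling's formula,
$$V\ge\Omega(1)\Pr(Z_k\ge\nu k+o(k))\ge e^{-Ik-o(k)}.\qquad∎$$

When the penalty is lower, the guess is usually settled well before the budget runs out.

**Lemma 3.6.** *Suppose that $\max\{R,0\}/k\to r<\infty$, where $rF(Y)\ne2\alpha$ for all $Y$. Call $Y$ feasible if $rF(Y)<2\alpha$. The prior may vary with $k$, provided that its probabilities stay bounded away from $0$.*

*(a) Fix $Y$ and $\delta>0$. With $P_Y$-probability $1-e^{-\Omega(k)}$, an optimal strategy either does not guess $\varphi(Y)$, or has $2\alpha\,x(B)\ge R-\delta k$ for every $B$ sensitive at $Y$.*

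*(b) We have $V\ge D(\text{feasible})-e^{-\Omega(k)}$. For each feasible $Y$, every optimal strategy guesses correctly with $P_Y$-probability $1-e^{-\Omega(k)}$.*

*(c) There are $\eta>0$ and an optimal strategy that, for each feasible $Y$, guesses after testing every variable at least $\eta k$ times, with $P_Y$-probability $1-e^{-\Omega(k)}$.*

*Proof.* (a) Since $V\ge0$, a wrong guess has probability at most $\theta^{-R}$. So $P_{Y\oplus B}(\text{guess }\varphi(Y))=O(\theta^{-R})$ for sensitive $B$. By (1),
$$P_Y\big(\text{guess }\varphi(Y)\text{ and }y^Y(B)\le R-\delta k/2\big)=O(\theta^{-\delta k/2}).$$
By Azuma's inequality, $y^Y(B)\le2\alpha\,x(B)+\delta k/2$ except with $P_Y$-probability $e^{-\Omega(k)}$.

(b) We first explore and then verify, following Chernoff [3]. Choose $0<\delta<1/n$ with $2\alpha(1-n\delta)/F(Y)>r+3\delta$ for all feasible $Y$. Consider this strategy.

1. Test each variable $\lfloor\delta k\rfloor$ times, and let $X$ be the assignment given by the majority outcomes.
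2. With $w$ an optimal cover at $X$, test each $v_i$ a further $\lfloor(1-n\delta)kw_i/F(X)\rfloor$ times.
3. Disregarding leftover tests, guess $\varphi(X)$ if $z^X(B)\ge R+\delta k$ for all $B$ sensitive at $X$. Otherwise abstain.

Under a feasible $Y$, Azuma's inequality shows that $X=Y$ and the guess is made, except with probability $e^{-\Omega(k)}$. By (1), each sequence $S$ that leads to a guess contributes at least $(1-2^n\theta^{-\delta k})\Pr(S,X)$. This proves the bound on $V$.

Now consider an optimal strategy. If $Y$ is infeasible and $\delta$ is small, the inequalities in (a) cannot all hold, since they would give a cover of size $2\alpha k/(R-\delta k)<F(Y)$. So a correct guess under $Y$ has probability $e^{-\Omega(k)}$. As $V\le\sum_YD(Y)P_Y(\text{correct guess})$, the second claim follows from the first.

(c) Take an optimal strategy $\sigma$. By (b), it fails to guess correctly under each feasible $Y$ with probability at most $e^{-\rho k}$, for some $\rho>0$. Choose $\eta>0$ so that $\ell=n\lceil\eta k\rceil$ satisfies $(1/2-\alpha)^\ell\ge e^{-\rho k/2}$.

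Call a sequence of length $k-\ell$ *settled* if $\sigma$ makes the same guess after all its continuations. Every continuation has conditional probability at least $(1/2-\alpha)^\ell$. So the unsettled sequences have $P_Y$-probability at most $e^{-\rho k/2}$. After a settled sequence, modify $\sigma$ to test each variable $\lceil\eta k\rceil$ times and then make the same guess. The payoff is unchanged. ∎

*Proof of Proposition 3.1.* Take $R=(k-C)/F^*$, where the constant $C$ is large enough that Lemma 3.4(b) gives $V>0$. By Lemma 3.5 with $\nu=1$, whenever a guess is made, $F^*x/k$ is uniformly within $o(1)$ of one of finitely many inattentive vectors. ∎

*Proof of Theorem 3.2.* Let $\mathcal C$ be the set of assignments that agree with $A$ on the support of $w$, and let $w_0$ be the least positive entry of $w$. Fix $\alpha$, and choose $t$ so large that
$$2tw_0\ge2F^*c_0+n\qquad\text{and}\qquad n\theta^{-tw_0}\le2^{-2n-2}.$$
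Let $D$ be the prior with $a^A=tw$. Then $D(A)\ge2^{-n}$, and the complement of $\mathcal C$ has probability at most $2^{-2n-2}$.

Suppose that $\varphi$ exhibits RI, and take the payoffs that Definition 2.1 provides for $D$ and $\alpha$. Any limit point of frequency vectors $x/k$ of sequences after which optimal strategies guess must be inattentive. Pass to a subsequence along which $F^*\max\{R,0\}/k\to\nu\in[0,\infty]$.

*Case 1: $\nu<2\alpha$.* Choose $\epsilon\in(0,1)$ so that $r=\nu/((1-\epsilon)F^*)$ satisfies $rF^*<2\alpha$ and $rF(Y)\ne2\alpha$ for all $Y$. Follow an optimal strategy for $\lfloor\epsilon k\rfloor$ tests, along the branch where the outcomes for each variable alternate between true and false. This branch has positive probability, and it changes the odds of each variable by a factor of at most $\theta$.

Lemma 3.6 applies to the remaining game, with $A$ feasible. We may continue with any strategy that is optimal for that game, and we use the one from part (c). This yields a limit point with no zero entry, a contradiction.

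*Case 2: $\nu\ge2\alpha$.* Put $T=F^*(R+c_0-t)+n$ and $\pi=\Pr(Z_k\ge T)$. For large $k$, Lemma 3.4(b) gives $V\ge2^{-n-1}\pi$.

Suppose that an optimal strategy guesses after $S$, and that $Y=Y(S)\notin\mathcal C$. Then $a^Y([n])\le tF^*-2tw_0$. By Lemma 3.4(a),
$$y^Y([n])\ge F^*(R-c_0)-tF^*+2tw_0\ge T.$$
The total probability of such sequences is therefore at most
$$2^n\sum_{Y\notin\mathcal C}D(Y)\,\pi\le2^{-n-2}\pi\le V/2.$$
But a guess is made with probability at least $V$. By Lemma 3.5, for every $\epsilon>0$ and large $k$, some guess follows an $\epsilon$-efficient sequence with $Y(S)\in\mathcal C$. Letting $\epsilon\to0$ slowly, we obtain a limit point proportional to an optimal cover at some $Y\in\mathcal C$. That cover is inattentive. ∎

Case 1 uses the fact that Definition 2.1 concerns all optimal strategies, including those that keep testing after the guess is settled.

The max–min allocation of tests and the changes of measure used here are classical in the sequential design of experiments [3, 8]. That literature studies asymptotically optimal strategies. Theorem 3.2 concerns exactly optimal ones, even when the value is exponentially small, which is why the prior is tailored to the cover.

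## 4 Rational inattention in random formulae

We now let $n\to\infty$, and count formulae up to equivalence, as in [10].

**Theorem 4.1.** *The fraction of the $2^{2^n}$ formulae in $n$ variables that exhibit RI lies between*
$$(1/e-o(1))\,n^22^{-n}\qquad\text{and}\qquad(3/e+o(1))\,n^22^{-n}.$$

The proof also shows that the sufficient condition of [10] holds for a fraction $(1/e+o(1))\,n^22^{-n}$ of all formulae. At $n=9$, the leading term is $0.058$; the sample in [10] gives $0.0485$.

A *$p$-random* formula is true at each assignment independently with probability $p$. Negation preserves RI, so we assume $p\ge1/2$. For $d\in\{1,2\}$, put
$$\lambda_d=2^{n-d}p^{2^d(n-d+1)}.$$

**Theorem 4.2.** *For fixed $p\in[1/2,1)$, the probability that a $p$-random formula exhibits RI tends to*
$$\begin{cases}e^{-1/2}&\text{if }p=2^{-1/2}\text{ or }p=2^{-1/4},\\0&\text{otherwise.}\end{cases}$$
*If instead $p=p(n)$ satisfies $\lambda_d\to\lambda<\infty$ and $n^d\lambda_d\to\infty$ for some $d\in\{1,2\}$, the probability tends to $e^{-\lambda}$.*

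In particular, RI has probability tending to $1$ for suitable biases approaching either exceptional value from below.

*Proof sketch.* Call an assignment *calm* if no single flip changes $\varphi$. At a calm assignment, giving every variable weight $1/2$ is a cover. Cheaper covers require connected clusters of calm assignments, and clusters of size $m\ge2$ appear when $2p^m\ge1$. With probability tending to $1$, the best covers are as follows.

| Bias | $F^*$ | Entries other than $1/2$ in an optimal cover |
|---|---|---|
| $1/2<p<2^{-1/2}$ | $n/2$ | none |
| $2^{-1/2}\le p<2^{-1/4}$ | $(n-1)/2$ | one $0$ |
| $2^{-1/4}\le p<2^{-1/5}$ | $(n-2)/2$ | two $0$s |
| $2^{-1/m}\le p<2^{-1/(m+1)}$, $m\ge5$ | $n/2-(m-1)/4$ | $m-1$ entries $1/4$ |

In the first and last rows, some easiest assignment requires every variable to be tested. In the middle rows, variables can be ignored. But if some easiest assignment ignores only the least relevant variables, a prior favouring that assignment defeats RI. So the clusters must be common enough to exist, yet rare enough to miss the least relevant variables. For fixed $p$, this is possible only where the relevant clusters first appear. The detailed proof is in Appendix B. ∎

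The variables of a random formula are all nearly equally relevant, so it is natural to relax the comparison. For fixed $\epsilon>0$, define *$\epsilon$-RI* by requiring only that the ignored variable have at least $1-\epsilon$ times the relevance of the tested one.

**Corollary 4.3.** *For fixed $p$, the probability of $\epsilon$-RI tends to $1$ if $p\in[2^{-1/2},2^{-1/3})\cup[2^{-1/4},2^{-1/5})$, and to $0$ if $p\in[1/2,2^{-1/2})\cup[2^{-1/5},1)$.*

Random formulae have also been studied in the theory of noisy decision trees [4]; see [6] for recent general lower bounds. That work bounds the number of tests needed to evaluate a formula. It does not determine which variables an optimal strategy tests.

## 5 A weaker form of inattention

Soloviev and Halpern also consider requiring inattention only on a set of histories of positive probability. They conjecture that only XORs and their negations fail to exhibit RI in this sense. They do not give a formal definition, and we read "positive" as bounded away from zero.

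**Definition 5.1.** The formula $\varphi$ exhibits *weak RI* if Definition 2.1 holds with its final requirement imposed, for each optimal strategy, only with probability at least $c$ conditional on a guess being made. □

**Theorem 5.2.** *(a) For fixed $p\in[1/2,1)$, a $p$-random formula exhibits weak RI with probability tending to $1$.*

*(b) The following formula, which is neither an XOR nor the negation of one, does not exhibit weak RI:*
$$\psi=\mathrm{Maj}(v_1\oplus v_4,\ v_2\oplus v_5,\ v_3\oplus v_6)\oplus v_4\oplus v_5\oplus v_6.$$

*Proof.* (a) We first show that weak RI holds if *any* assignment $Y$ has a unique optimal cover and that cover is inattentive. Choose $r_j\uparrow2\alpha/F(Y)$, avoiding the finitely many values $2\alpha/F(X)$. Take $R=r_jk$, and apply Lemma 3.6(a) and (b) with $\delta=1/j$.

For $k$ large in terms of $j$, we have $V>0$. Moreover, with $P_Y$-probability at least $1/2$, every optimal strategy guesses after a sequence with $2\alpha\,x(B)/k\ge r_j-1/j$ for all $B$ sensitive at $Y$. Let $j\to\infty$ slowly with $k$. On these sequences, $F(Y)x/k$ converges uniformly to the unique optimal cover. They have probability at least $D(Y)/2$, which proves the claim.

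Now count the pairs $(Y,i)$ such that $\varphi$ is false at $Y$ and $Y\oplus\{i\}$, and true at the other neighbours of $Y$. At such a $Y$, the unique optimal cover is $0$ at $i$ and $1$ elsewhere. Restrict $i$ to either half of $[n]$. The expected count is at least $\lfloor n/2\rfloor2^n(1-p)^2p^{n-1}\to\infty$.

Events with the same $Y$ are disjoint. Events with different $Y$ are independent unless the assignments are within distance $2$, in which case their joint probability is $O(p^{2n})$. So the variance is at most $1+o(1)$ times the mean. With probability tending to $1$, there are thus pairs with two different indices $i$. At most one of the two variables can be strictly less relevant than all others, so one of the two covers is inattentive.

(b) Modulo $2$, we have $\mathrm{Maj}(s_1,s_2,s_3)=s_1s_2+s_1s_3+s_2s_3$. At every assignment, exactly one of $v_i$ and $v_{i+3}$ is sensitive, for each $i\le3$. Flipping any two of the three insensitive variables changes $\psi$, because of the quadratic term joining them. Hence $F=9/2$ at every assignment. The unique optimal cover is $1$ on the sensitive variables and $1/2$ on the others. Since $v_1$ is sensitive at some assignments but not at others, $\psi$ is not an XOR or its negation.

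Fix $D$, $\alpha$ and any payoffs with $V>0$. Pass to a subsequence along which $F^*\max\{R,0\}/k\to\nu$. If $\nu<2\alpha$, every assignment is feasible and we apply Lemma 3.6(c). Otherwise we apply Lemma 3.5, recalling that a guess has probability at least $V$. In either case, some optimal strategy tests every variable $\Omega(k)$ times with probability $1-o(1)$ conditional on guessing. ∎

## 6 Conclusion

RI in the sense of [10] is exponentially rare among all formulae, whereas weak RI holds for almost all of them, though not for all non-XORs. Structured formulae, such as conjunctions, can of course exhibit RI at every size.

We have not determined the leading constant in Theorem 4.1, or the behaviour of $\epsilon$-RI for $2^{-1/3}\le p<2^{-1/4}$. Both gaps come from easiest assignments that have some optimal covers with a zero entry and others without. Closing them would require understanding how exactly optimal strategies break such ties.

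## A Covers of random formulae

In the appendices, $p\ge1/2$ converges to a limit $p_\infty<1$, and "whp" means with probability tending to $1$. Two distinct assignments have at most two common neighbours. We use the following consequence repeatedly: in a set of boundedly many assignments, each member has $n-O(1)$ neighbours that are neither in the set nor adjacent to another member.

Put $\beta_1=0$, $\beta_2=\beta_3=1$, $\beta_4=2$, and $\beta_m=(m-1)/2$ for $m\ge5$.

**Lemma A.1.** *Let $u\in[0,1]^n$, and suppose that at most $m$ sets $J$, including $\emptyset$, satisfy $u(J)<1$. Then $\sum_i(1-u_i)\le\beta_m$. For $m=2$ (respectively $m=4$), equality forces one (respectively two) entries to be $0$ and all others to be $1$.*

*Proof.* Let $t$ be the number of entries below $1$. If $t\ge3$, arrange their indices in a cycle. Let $\ell$ count the adjacent pairs with $u_i+u_j<1$. Then $m\ge1+t+\ell\ge4$, and
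$$\sum_i(1-u_i)=\tfrac12\sum_{i,j\text{ adjacent}}(2-u_i-u_j)\le\frac{t+\ell}2\le\frac{m-1}2.$$
If $t=2$ and the two entries sum to at least $1$, then $m\ge3$ and $\sum_i(1-u_i)\le1$. If $t=2$ and they sum to less than $1$, then $m\ge4$ and $\sum_i(1-u_i)\le2$. If $t=1$, then $m\ge2$ and $\sum_i(1-u_i)\le1$. The equality cases follow by inspection. ∎

Call an assignment *$\gamma$-calm* if at most $\gamma n$ of its neighbours have a different value. Call $\varphi$ *$(m,\gamma)$-typical* if:

- **(T1)** at every assignment, every set of at least $\gamma n/2$ variables contains a sensitive pair;
- **(T2)** every connected set of $\gamma$-calm assignments in the hypercube has at most $m$ elements.

**Lemma A.2.** *If $2p_\infty^{m+1}<1$ and $\gamma>0$ is small enough, then $\varphi$ is $(m,\gamma)$-typical whp. For $p=1/2$ and $m=2$, the failure probability is $o(2^{-n})$.*

*Proof.* A union bound shows that (T1) fails with probability at most $4^np^{\Omega(n^2)}$.

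There are $2^nn^{O(1)}$ connected sets of size $m+1$. Condition on the values of the members of one such set, and consider the neighbours private to each member. With $H$ the binary entropy, we find that (T2) fails with probability at most
$$n^{O(1)}\Big(2\,\big(2^{H(\gamma)}p^{1-\gamma}\big)^{m+1}\Big)^n.$$
Both claims follow for small $\gamma$. ∎

**Lemma A.3.** *Let $\varphi$ be $(m,\gamma)$-typical, and let $w$ be a cover at $A$ in which at least $\tau$ entries are at least $1$. Then*
$$|w|\ge\tfrac12\big(n-\beta_m+\min\{\tau,\gamma n/2\}\big).$$
*If equality holds and $\tau<\gamma n/2$, then $\tau$ entries equal $1$, the others are at most $1/2$, and $u_i=\min\{1,2w_i\}$ attains equality in Lemma A.1.*

*Proof.* Let $h\ge0$ be least such that at most $\gamma n$ entries of $w$ exceed $1/2+h$. Then
$$\sum_i(w_i-\tfrac12)^+\ge\gamma nh+\sum_i(w_i-\tfrac12-h)^+.$$
No two indices with entries below $1/2$ form a sensitive pair. By (T1), there are fewer than $\gamma n/2$ such indices, so
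$$\sum_i(\tfrac12-w_i)^+\le\tfrac12\gamma nh+\sum_i(\tfrac12-h-w_i)^+.$$

The last sum vanishes if $h\ge1/2$. Otherwise, suppose that $w(J)<1/2-h$ and $w_l\le1/2+h$. Both $J$ and $J\triangle\{l\}$ have weight below $1$, so neither is sensitive. Thus $A\oplus J$ is $\gamma$-calm. These sets $J$ are closed under taking subsets, so by (T2) there are at most $m$ of them. Applying Lemma A.1 to $u_i=\min\{1,w_i/(1/2-h)\}$ bounds the last sum by $\beta_m/2$.

Subtracting the two displayed inequalities gives
$$|w|\ge\frac{n-\beta_m}2+\frac{\gamma nh}2+\sum_i(w_i-\tfrac12-h)^+\ge\frac{n-\beta_m}2+\frac{\gamma nh}2+\tau(\tfrac12-h)^+.$$
The last two terms sum to at least $\frac12\min\{\tau,\gamma n/2\}$. If $\tau<\gamma n/2$, this minimum is attained only at $h=0$, which gives the equality statement. ∎

For $d\in\{1,2\}$, let $I^*$ index the $d$ least relevant variables, with ties broken arbitrarily.

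**Lemma A.4.** *Whp all relevances are distinct. For each $d$-set $I$,*
$$\Pr(I^*=I)=\binom nd^{-1}+O(n^42^{-n/2}),$$
*even after conditioning on prescribed values of $\varphi$ at $O(n)$ assignments.*

*Proof.* The difference between the relevances of $v_i$ and $v_j$ is a sum of $2^{n-2}$ independent terms, one for each square of the hypercube in directions $i,j$. Each term is $\pm4$ with probability $2p^2(1-p)^2$ for each sign, and is otherwise $0$. So the difference takes any given value with probability $O(2^{-n/2})$.

Hence, with probability $1-O(n^42^{-n/2})$, all relevances differ by more than $n^2$. Conditioning amounts to overwriting $O(n)$ values, which changes each relevance by $O(n)$ and then leaves their order unchanged. The claim follows by symmetry. ∎

## B Proofs of Theorem 4.2 and Corollary 4.3

The case $p=1/2$ of Theorem 4.2 follows from Theorem 4.1, which is proved in Appendix C. Otherwise, let $m$ be the largest integer with $2p_\infty^m\ge1$. We may assume that $\varphi$ is $(m,\gamma)$-typical. By Lemma A.3, $F^*\ge(n-\beta_m)/2$, and a cover attaining this bound has all entries at most $1/2$.

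For an assignment $A$ and a vector $w\in[0,1/2]^n$, define the *core* and the *ball* of $(A,w)$ to be
$$\{A\oplus J:w(J)<1/2\}\qquad\text{and}\qquad\{A\oplus B:w(B)<1\}.$$
The vector $w$ is a cover at $A$ exactly when $\varphi$ is constant on the ball. In that case the core is a connected set of calm assignments. We use two shapes, in which all unspecified entries are $1/2$.

- A *$d$-cube*, for $d\in\{0,1,2\}$, has $d$ entries equal to $0$. Its core is a subcube, and its ball has $2^d(n-d+1)$ points.
- A *$t$-star*, for $t\ge4$, has $t$ entries equal to $1/4$. Its core has $t+1$ points, and its ball has $(t+1)n+O(1)$ points.

We identify copies of a shape that have the same core. A copy *occurs* if $\varphi$ is true on its ball.

Each ball meets $n^{O(1)}$ other balls of the same shape, and any one of these adds at least $n-O(1)$ new points. So the number $N$ of occurring copies, in any collection of copies of one shape, satisfies
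$$\operatorname{Var}N\le(1+n^{O(1)}p^n)\,\mathbb EN=(1+o(1))\,\mathbb EN.\tag{3}$$

**The case $m=1$.** The expected number of occurring $0$-cubes is $2^np^{n+1}\to\infty$. By (3), whp $F^*=n/2$. By Lemma A.3, every optimal cover at an easiest assignment is then constantly $1/2$. Theorem 3.2 rules out RI.

**The case $m\ge5$.** The expected number of occurring $(m-1)$-stars is $\Theta(n^{m-1}(2p^m)^n)\to\infty$, so whp one occurs. Its cover has size $(n-\beta_m)/2$, so its centre $A$ is easiest.

Let $w'$ be any optimal cover at $A$. The core of the star already has $m$ points, so by (T2) it contains the core of $(A,w')$. Hence $w'$ equals $1/2$ outside the $m-1$ directions of the star, and $w'_i+w'_j\ge1/2$ for any two of those directions. The entries in those directions sum to $(m-1)/4$, so they all equal $1/4$. Thus the only optimal cover at $A$ has full support, and Theorem 3.2 rules out RI.

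**The cases $m=2^d$, $d\in\{1,2\}$.** These include the varying biases in the theorem. Let $N_I$ count the occurring $d$-cubes with zero set $I$, so that $\mathbb EN_I=\lambda_d$. Under our hypotheses $n^d\lambda_d\to\infty$. By (3), whp some $d$-cube occurs, and $F^*=(n-d)/2$.

By Lemmas A.1 and A.3, every optimal cover at an easiest assignment is a $d$-cube. By (T2), it is the only optimal cover there. Whp $\varphi$ is not identically false on the ball of any $d$-cube, since the expected number of such balls is at most $n^d2^n(1-p)^{2n}\to0$.

When the relevances are distinct, a $d$-cube is inattentive exactly when its zero set differs from $I^*$. Proposition 3.1 and Theorem 3.2 therefore show that, whp,
$$\varphi\text{ exhibits RI}\iff N_{I^*}=0.$$

If $p>2^{-1/m}$ is fixed, then $\lambda_d$ is exponentially large. By (3) and a union bound, whp every $N_I$ is positive, so RI fails.

Suppose instead that $\lambda_d\to\lambda<\infty$. Fix $j$, and consider ordered $j$-tuples of distinct $d$-cubes with the same zero set $I$. All but a fraction $O(n^22^{-n})$ of these tuples have disjoint balls. For the others, the probability that all $j$ cubes occur is larger by at most a constant factor, because their cores are disjoint. By Lemma A.4, conditional on all $j$ occurring, $I^*=I$ has probability $(1+o(1))\binom nd^{-1}$.

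Summing over tuples and over $I$, the $j$th factorial moment of $N_{I^*}$ tends to $\lambda^j$. So $N_{I^*}$ is asymptotically Poisson with mean $\lambda$, and RI has limiting probability $e^{-\lambda}$. At $p=2^{-1/2}$ we have $\lambda_1=1/2$, and at $p=2^{-1/4}$ we have $\lambda_2=1/2$.

**The case $m=3$.** Here $\lambda_1$ is exponentially large, so whp $N_{\{i\}}>\lambda_1/2$ for every $i$. In particular $F^*=(n-1)/2$.

Given that a $1$-cube occurs, the probability that a further calm assignment is adjacent to its core is $O(np^n)$. By Markov's inequality and a union bound, whp every direction has an occurring $1$-cube with no such neighbour. Take one in the direction of the least relevant variable.

The core of any optimal cover at either endpoint lies within this edge. So that cover is the $1$-cube itself, which is not inattentive. Theorem 3.2 rules out RI. This completes the proof of Theorem 4.2. ∎

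*Proof of Corollary 4.3.* Section 3 uses no property of the relation $\le_\varphi$, so it also applies to the relaxed comparison. Each relevance is twice a sum of $2^{n-1}$ independent indicators. Hence whp all relevances agree up to a factor $1+o(1)$, and a cover is inattentive in the relaxed sense exactly when it has a zero entry.

The arguments above now establish $\epsilon$-RI for $m=2$ and $m=4$, and rule it out for $m=1$ and $m\ge5$. For $p=1/2$, the upper bound in Appendix C applies unchanged, since it uses only the existence of a zero entry. ∎

## C Proof of Theorem 4.1

Let $p=1/2$. The *sensitivity* $s(X)$ is the number of variables sensitive at $X$. Giving those variables weight $1$ and the others weight $1/2$ shows that
$$F(X)\le(n+s(X))/2.\tag{4}$$

Consider an edge $E$ of the hypercube on which $\varphi$ is constant. Its *defect* is the number of variables sensitive at one or both endpoints. The expected number of edges of defect $\tau$ is
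$$n2^{n-1}\cdot\tfrac12\binom{n-1}\tau3^\tau4^{-(n-1)}=n\binom{n-1}\tau3^\tau2^{-n}.\tag{5}$$
Call $E$ *special* if its defect is at most $5$. Call $X$ *far* from $E$ if it is at distance at least $3$ from both endpoints. The values on $E$ and its neighbours are independent of the sensitivities of all far assignments.

We use the Chen–Stein bound [2, Theorem 1] in the following form. Let $W=\sum_\iota W_\iota$ be a sum of indicators, each $W_\iota$ independent of the family of those outside a neighbourhood $\mathcal N_\iota\ni\iota$. Then
$$|\Pr(W=0)-e^{-\mathbb EW}|\le\sum_\iota\sum_{\kappa\in\mathcal N_\iota}\mathbb EW_\iota\,\mathbb EW_\kappa+\sum_\iota\sum_{\kappa\in\mathcal N_\iota\setminus\{\iota\}}\mathbb EW_\iota W_\kappa.$$
Apply this to the events $s(X)=0$, or to the events $s(X)\le1$, with neighbourhoods of radius $2$. The right-hand side is $n^{O(1)}2^{-n}$. So, for each edge $E$,
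$$\Pr(\text{no far assignment is calm})=1/e+o(1),\tag{6}$$
$$\Pr(\text{no far assignment has sensitivity}\le1)\le n^{O(1)}2^{-n}.\tag{7}$$

The following statements all hold, except with probability $o(2^{-n})$.

1. *The formula is $(2,\gamma)$-typical.* This is Lemma A.2.
2. *$F^*\le(n+4)/2$.* Greedily choose $2^n/n^2$ assignments at mutual distance at least $3$. Each independently has sensitivity $4$ with probability $\binom n42^{-n}$. So one of them does, except with probability $e^{-\Omega(n^2)}$, and (4) applies.
3. *There is at most one special edge.* By (5), pairs of edges with disjoint closed neighbourhoods contribute $n^{O(1)}4^{-n}$ to the expected number of special pairs. There are $2^nn^{O(1)}$ other pairs. Each contains three distinct endpoints, all of which have sensitivity at most $5$ with probability at most $n^{O(1)}8^{-n}$. The total is $n^{O(1)}4^{-n}$.
4. *Every special edge has a far assignment of sensitivity at most $1$.* This follows from (5), (7) and independence.

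**Upper bound.** Assume statements 1–4, and suppose that $\varphi$ exhibits RI. Every easiest assignment $A$ has an optimal cover with a zero entry: if one optimal cover has full support, Theorem 3.2 supplies another at $A$ itself.

Let $w_i=0$ in such a cover. Then $\varphi$ is constant on the edge $\{A,A\oplus\{i\}\}$. If this edge has defect $\tau$, then at least $\tau$ entries of $w$ are at least $1$. Lemma A.3 and statement 2 give $\tau\le5$ and $F^*\ge(n-1+\tau)/2$. So there is a unique special edge $E$, and every easiest assignment is one of its endpoints.

Let $X$ have the least sensitivity among assignments far from $E$. It is not easiest, so (4) gives
$$(n-1+\tau)/2\le F^*<F(X)\le(n+s(X))/2.$$
Hence $\tau\le s(X)\le1$. Either $E$ has defect $0$, or it has defect $1$ and no far assignment is calm. By (5) and (6),
$$\Pr(\mathrm{RI})\le n2^{-n}+(1/e+o(1))\,3n(n-1)2^{-n}+o(2^{-n}).$$

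**Lower bound.** For an edge $E$ in direction $i$ and an index $j\ne i$, let $H_{E,j}$ be the event that $v_j$ is the only sensitive variable at each endpoint. This event fixes $2n$ values up to a common negation, so
$$\sum_{E,j}\Pr(H_{E,j})=n(n-1)2^{n-1}\cdot2\cdot4^{-n}=n(n-1)2^{-n}.$$

Condition on $H_{E,j}$. The endpoints are not calm. Each of the $O(n^2)$ other assignments that are not far from $E$ is calm with probability $O(2^{-n})$. By (6) and Lemma A.4, with conditional probability $1/e+o(1)$, no assignment is calm and $v_i$ is not the unique least relevant variable.

Suppose that this happens and that statements 1 and 3 hold. Every cover at every assignment then has an entry at least $1$, so Lemma A.3 gives $F^*\ge n/2$. Equality holds at both endpoints of $E$, using the cover with $w_i=0$, $w_j=1$ and all other entries $1/2$.

Conversely, by Lemmas A.1 and A.3, any cover of size $n/2$ has one entry $0$, one entry $1$, and all others $1/2$. It therefore belongs to an endpoint of an edge of defect at most $1$, which must be $E$, and it is the cover just described. This cover is inattentive, so Proposition 3.1 gives RI.

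The events $H_{E,j}$ are disjoint for fixed $E$. Their intersections for distinct edges have total probability $n^{O(1)}4^{-n}$, as in statement 3. Bonferroni's inequality now gives
$$\Pr(\mathrm{RI})\ge(1/e-o(1))\,n(n-1)2^{-n}.\qquad∎$$

Finally, the formulae counted in the lower bound satisfy the sufficient condition of [10]. In the upper bound, an edge of defect $1$ either satisfies some $H_{E,j}$ or has a calm endpoint. A calm endpoint has the constant cover $1/2$, which is then optimal and is not inattentive, so the condition fails. It therefore holds for a fraction $(1/e+o(1))\,n^22^{-n}$ of all formulae, as stated in Section 4.
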